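# Untrained GELU Networks with Gaussian Weights: Universality and Optimal Approximation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a feedforward neural network can approximate a function when only its graph is designed, while its weights are independent standard Gaussians that are never trained. For the GELU and SiLU activations with an average-pooling output, every $s$-smooth function from $[0,1]^d$ to $[0,1]$ can be approximated to accuracy $\varepsilon$, with high probability at each input, by a graph with $\varepsilon^{-\max\{d/s,\,2/s,\,2\}}$ edges, up to logarithmic factors. No activation function achieves a smaller exponent. The construction starts from logic gates that work with random weights, which give a simulation of every Boolean circuit with polylogarithmic overhead. We then convert between real numbers and bits at nearly optimal cost. In contrast, untrained ReLU and tanh networks of any size cannot approximate the function $1-x$.

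## 1 Introduction

We study what a neural network can compute by virtue of its architecture alone. The question was raised by Gaier and Ha (2019), who searched experimentally for *weight agnostic* networks. In their experiments all connections share a single random weight. We consider weights that are independent and centered, as they are at a usual initialization. The designer fixes a directed acyclic graph, and every edge then receives an independent $\mathcal N(0,1)$ weight. Thus the designer knows neither the sign nor the magnitude of any connection.

Existing approximation results for random networks adapt something to the sampled weights. Random feature methods train the last layer (Rahimi and Recht, 2008). Strong lottery tickets are subgraphs selected after the weights have been seen (Ramanujan et al., 2020; Malach et al., 2020). Agrawal and Karlupia (2019) found useful graphs whose weights are constant rather than random. For wide fully connected networks with independent centered weights, the known results describe a bias towards simple functions (De Palma et al., 2019). We are not aware of a universality theorem for a graph that is fixed before such weights are drawn.

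We prove such a theorem for GELU (Hendrycks and Gimpel, 2016) and SiLU (Elfwing et al., 2018), and we find the optimal rate. Up to logarithmic factors, the number of edges necessary and sufficient for the Hölder ball of smoothness $s$ is
$$
\varepsilon^{-\kappa},\qquad \kappa=\max\{d/s,\ 2/s,\ 2\}. \tag{1}
$$
Networks with freely chosen weights of logarithmic bit length need size $\varepsilon^{-d/s}$, again up to logarithms (Petersen and Voigtlaender, 2018; Gühring and Raslan, 2021). Hence, if $d\ge2$ and $s\le d/2$, giving up all control of the weights does not change the exponent. Our guarantee holds at each input, simultaneously on any prescribed finite set, and in $L^p$ after truncation. We do not claim it in the supremum norm over the whole cube. We also make no attempt to optimize the constants or the logarithmic factors, which are large.

The construction rests on two observations. First, a long chain of single neurons often transmits a moderate signal, but it almost always destroys a very large one, because the first negative weight sends that signal far into the tail of the activation. This gives negation. Second, a chain of length $\ell$ fails to destroy a large signal with probability about $2^{-\ell}$, whereas its gain on small signals has relative second moment $(\pi/2)^\ell$. Since $\pi/2<2$, we can take enough parallel chains for their total gain to concentrate and still switch all of them off. This gives accurate real outputs.

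Several ingredients come from earlier work. The two regimes of GELU that we use, near-linearity at the origin and fast decay on the negative half-line, are quantified by Yakovlev and Puchkin (2025, Lemmas 3.1 and B.2). The extinction of signals in deep narrow random networks is the dying ReLU effect (Lu et al., 2020). Carrying a bit on a bundle of wires and restoring it go back to von Neumann (1956).

**Paper structure.** Section 2 defines the model. Section 3 builds logical operations, then converters between real numbers and bits, and finally gives the approximation theorem and the lower bounds. The Appendix contains the remaining proofs and two auxiliary lemmas.

**Notation.** We write $a\wedge b=\min\{a,b\}$, $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The relation $A\lesssim B$ means $A=\mathcal O(B)$, and $A\asymp B$ means that it holds in both directions. Hidden constants are absolute in Subsections 3.1 and 3.2. Elsewhere they may depend on $d$, $s$ and the confidence parameter $\delta$. The exponent in $n^{\mathcal O(1)}$ is always absolute.

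## 2 Preliminaries and notations

**Smoothness spaces.** Our targets are the following functions.

**Definition 2.1** (Hölder ball). Let $s=m+\alpha$, where $m\ge0$ is an integer and $\alpha\in(0,1]$. The class $\mathcal H^s$ consists of the functions $g:[0,1]^d\to[0,1]$ whose partial derivatives of order at most $m$ are bounded by $1$ in absolute value, and whose partial derivatives of order $m$ are $\alpha$-Hölder with constant $1$ with respect to $\|\cdot\|_\infty$.

**Neural networks.** Unless stated otherwise, the activation is
$$
\sigma(z)=z\,\Phi(z),
$$
where $\Phi$ is the standard Gaussian distribution function (GELU) or $\Phi(z)=1/(1+e^{-z})$ (SiLU). Lemma B.1 lists the properties of $\sigma$ that we need.

**Definition 2.2** (untrained network). An *architecture* is a finite directed acyclic graph without multiple edges, together with a nonempty set $O$ of neurons, called the *pool*. The sources of the graph carry the values $x_0=1,x_1,\dots,x_d$, and the other vertices are *neurons*. The *size* is the number of edges. Given independent weights $w_{uv}\sim\mathcal N(0,1)$, the network computes
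$$
z_v=\sum_{u\to v}w_{uv}a_u,\qquad a_v=\sigma(z_v),\qquad f(x)=\frac1{|O|}\sum_{v\in O}a_v ,
$$
where $a_u=x_i$ at the $i$-th source.

The output is global average pooling (Lin et al., 2014), which has no parameters. A random linear output would have a symmetric law, so it could not approximate any nonzero function. Targets of both signs can be handled by the difference of two pools.

At a fixed input, the weights enter only through one Gaussian variable per neuron. This is a standard consequence of rotation invariance.

**Lemma 2.3** (one variable per neuron). *Fix an architecture, a measurable activation and an input $x$. There are independent standard Gaussians $\xi_v$, one for each neuron, such that*
$$
z_v=r_v\xi_v,\qquad r_v=\Big(\sum_{u\to v}a_u^2\Big)^{1/2}.
$$

*Proof.* Let $e_v=(a_u)_{u\to v}/r_v$, or let $e_v$ be a fixed unit vector if $r_v=0$. Define $\xi_v$ as the inner product of $e_v$ with the weights entering $v$. In a topological order, $e_v$ depends only on the weights of earlier neurons. Conditionally on them, $\xi_v$ is standard Gaussian. $\square$

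**Signals and gadgets.** The construction depends on an integer $n$, which is always assumed to exceed a sufficiently large absolute constant. A *bundle* is a set of at most $n^2$ vertices, and its *norm* is the Euclidean norm of their values. A bundle is *high* if its norm is at least $e^{n^3}$ and *low* if its norm is at most $e^{-n^3}$. These states encode the bits $1$ and $0$, and a bundle in either state is *valid*. A *chain* is a directed path of neurons in which only the first neuron, the *head*, has edges from outside.

A *gadget* is a subgraph with its own independent weights. We say that a statement about a gadget of size $E$ holds *reliably* if, conditionally on the values entering the gadget, it fails with probability $\mathcal O(E2^{-n})$. By the union bound, a network assembled from gadgets behaves as specified except with probability $\mathcal O(2^{-n})$ times its total size.

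A neuron is *typical* if $2^{-n}\le|\xi_v|\le n$. Reliably, all neurons of a gadget are typical.

## 3 Main results

Subsection 3.1 shows that untrained networks can evaluate Boolean circuits. Subsection 3.2 connects these circuits to real inputs and outputs. Subsection 3.3 establishes the rate (1).

### 3.1 Implementation of logical operations

We start with the effect of a wide layer on the norm of a signal.

**Lemma 3.1** (wide layer). *Let $k\ge n^2$, let $\xi_1,\dots,\xi_k$ be independent standard Gaussians, and put $Q(r)=\sum_{j\le k}\sigma(r\xi_j)^2$. With probability at least $1-2^{-n}$, for all $r\ge0$,*

*(i)* $kr^2/9\le Q(r)\le 2kr^2$;

*(ii)* $Q'(r)\ge kr/20$.

*Proof.* By Bernstein's inequality, both $\sum_j(\xi_j)_+^2$ and $\sum_j(\xi_j)_-^2$ belong to $[0.49k,0.51k]$ with the stated probability. Claim (i) follows from $z_+/2\le|\sigma(z)|\le|z|$. Lemma B.1(iv) gives
$$
rQ'(r)\ge\Big(\frac{0.49}{2}-\frac{3\cdot0.51}{8}\Big)kr^2\ge \frac{kr^2}{20},
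$$
which proves (ii). $\square$

An *amplifier* consists of $n^4$ layers of $n^2$ neurons. The first layer is fully connected to an input bundle, and consecutive layers are fully connected. Its output is the last layer. By Lemmas 2.3 and 3.1, each layer reliably multiplies the norm by a factor in $[n/3,2n]$. We obtain the following statement.

**Corollary 3.2** (amplification). *Let $G=(n/3)^{n^4}$, so that $e^{n^4}\le G\le G^2\le e^{n^5}$. If the input of an amplifier has norm $r$, then reliably its output has norm in $[Gr,G^2r]$. The amplifier has size $\mathcal O(n^8)$.*

The next lemma provides a complete basis of Boolean operations. Its third claim will be needed for real inputs, which can produce signals that are neither high nor low.

**Lemma 3.3** (NOR gate). *There is a gadget with two input bundles, possibly equal, and one output bundle, such that*

*(i) if both inputs are low, then reliably the output is high;*

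*(ii) if at least one input is high, then reliably the output is low;*

*(iii) for arbitrary input values, the output is valid with probability at least $n^{-11}$.*

*Its size is $\mathcal O(n^8)$.*

*Proof.* Take $n$ chains of $n$ neurons. Connect each head to $x_0$ and to all vertices of the input bundles. The ends of the chains form a bundle, which feeds an amplifier. The output of this amplifier is the output of the gate.

Given the inputs, the chains are independent and identically distributed. Along one chain,
$$
z_j=r_j\xi_j,\qquad r_{j+1}=|\sigma(z_j)|,\qquad r_1\ge1 .
$$
Say that the chain *conducts* if $z_j\ge-4$ for all $j$, and that it *breaks* if $z_j\le-n^6$ for some $j$.

**Step 1: from chains to the output.** Suppose that all neurons are typical and that the amplifier satisfies Corollary 3.2. The end of a conducting chain has magnitude at least $(\Phi(-4)2^{-n})^n\ge e^{-n^2}$. Hence the output is high if some chain conducts. By Lemma B.1(iii), the end of a broken chain has magnitude at most $n^ne^{-n^6/2}$. If all chains break, the output norm is at most $\sqrt n\,n^ne^{-n^6/2}e^{n^5}$, so the output is low.

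**Step 2: valid inputs.** The law of $z_j$ is symmetric, so Lemma B.1(ii) yields $\mathbb E[z_{j+1}^2\mid r_j]\le r_j^2/2$. Consequently,
$$
\mathbb E\Big[\sum_{i\ge j}z_i^2\ \Big|\ r_j\Big]\le 2r_j^2. \tag{2}
$$
If $r_j\le2$, Markov's inequality shows that $|z_i|\le4$ for all $i\ge j$ with conditional probability at least $1/2$. When both inputs are low, we have $r_1\le2$. Thus some chain conducts with probability at least $1-2^{-n}$, and (i) follows.

If an input is high, then $r_1\ge e^{n^3}$. Except with probability $n2^{-n}$, every chain has a negative $\xi_j$. At the first such index, typicality and the bound $\sigma(z)\ge z/2$ for $z\ge0$ give
$$
z_j\le-e^{n^3}2^{-n(n+1)}\le-n^6 .
$$
All chains break, and (ii) follows.

**Step 3: arbitrary inputs.** For one chain, let $J$ be the first index $j\le n$ such that $\xi_1,\dots,\xi_{j-1}>0$ and $r_j\le n^9$. Put $J=\infty$ if there is none. The event $\{J=j\}$ is determined by $\xi_1,\dots,\xi_{j-1}$. Given this event, $|z_j|\le2$ with probability at least $n^{-9}$. By Step 2, the chain conducts with probability at least $n^{-9}\,\mathbb P(J<\infty)/2$. If $\mathbb P(J<\infty)\ge1/(4n)$, this is at least $n^{-10}/8$.

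Suppose instead that $\mathbb P(J<\infty)<1/(4n)$. A chain breaks if $J=\infty$, some $\xi_j$ is negative, and all $|\xi_j|\ge n^{-3}$. It therefore fails to break with probability at most
$$
\frac1{4n}+2^{-n}+n^{-2}\le\frac1{2n}.
$$
So all chains break with probability at least $1/2$. In either case, Step 1 gives a valid output with probability at least $n^{-10}/8-\mathcal O(n^82^{-n})\ge n^{-11}$. $\square$

A NOR gate with equal inputs is a NOT gate. We call $2n^{12}$ NOT gates in series a *restorer*.

**Corollary 3.4** (restoration). *For any input, the output of a restorer is reliably valid. If the input is valid, then reliably the output encodes the same bit. The restorer has size $\mathcal O(n^{20})$.*

*Proof.* The probability that no gate has a valid output is at most $(1-n^{-11})^{2n^{12}}\le e^{-2n}$. Once a signal is valid, each subsequent gate reliably negates it. The number of gates is even. $\square$

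We can now simulate circuits, including circuits with random bits. The size of a circuit counts its inputs and its gates, which have fan-in at most two.

**Theorem 3.5** (simulation of Boolean circuits). *Let $C(x,\omega)$ be a circuit of size $S$, where $x\in\{0,1\}^d$ and $\omega\in\{0,1\}^q$, and let $\gamma\in(0,1/2)$. There are an architecture and a uniformly distributed string $\omega$, determined by the weights alone, such that for every $x$, with probability at least $1-\gamma$,*

*(i) $f(x)\ge1$ if $C(x,\omega)=1$;*

*(ii) $|f(x)|\le\gamma$ if $C(x,\omega)=0$.*

*The architecture has size $\mathcal O(S\log^8(S/\gamma))$.*

*Proof.* Pass each of $x_0,\dots,x_d$ through an amplifier. This reliably gives bundles encoding the constant $1$ and the input bits. For each random bit, attach one neuron $v$ to the amplified $x_0$, and define the bit as $\mathbf 1\{\xi_v>0\}$. These bits are independent and uniform, and they do not depend on $x$. Reliably $|z_v|\ge2^{-n}G$, so the bundle $\{v\}$ encodes its bit.

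Rewrite $C$ with $\mathcal O(S)$ NOR gates, implement them by Lemma 3.3, and let $O$ be the last bundle. If $O$ is low, then $|f(x)|\le e^{-n^3}$. If $O$ is high, then $\sigma\ge-1$ implies $f(x)\ge n^{-3}e^{n^3}-1\ge1$. The failure probability is $\mathcal O(Sn^82^{-n})$, so a suitable $n\asymp\log(S/\gamma)$ suffices. $\square$

With $\gamma=\delta2^{-d}$, a single draw of the weights is correct on all inputs with probability $1-\delta$. In particular, a polynomial-size untrained network can compute parity, in contrast with the simplicity bias that De Palma et al. (2019) prove for fully connected networks. More generally, any efficiently samplable distribution over circuits gives a law on Boolean functions that is within total variation $\delta$ of the law of $\mathbf 1\{f>1/2\}$ for some polynomial-size architecture.

### 3.2 Conversion between real numbers and bits

From now on we use Boolean circuits freely as components. We first read a real number.

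**Lemma 3.6** (measurement of a real number). *Let $\eta\in[2^{-n/4},1]$. There is a gadget, called a meter, attached to $x_0$ and to one vertex with value $a$, with the following property. If $|a|\le1$, then reliably its output bundles encode a number $\hat a\in[0,1]$ such that*
$$
\big|\hat a-|a|\big|\le\eta .
$$
*The number $\hat a$ is a multiple of the power of two $\theta\in(\eta/4,\eta/2]$. The meter has size $\eta^{-2}n^{\mathcal O(1)}$.*

*Proof.* We generate random bits whose bias depends on $t=|a|$, and count them.

**Step 1: the probes.** Define $\tau$ by $\Phi(-\tau)=G^{-1/4}$. Lemma B.1(iii) gives $n^2/3\le\tau\le n^5$. For each scale $\alpha\in\{\theta,2\theta,4\theta,\dots,1\}$, a *probe* starts with a layer of $k=\lfloor\tau^2/(4\alpha^2)\rfloor\ge n^2$ neurons fed by the measured vertex. This layer and $x_0$ feed one neuron, whose pre-activation is
$$
z=R(t)\,\xi,\qquad R(t)=\sqrt{1+Q(t)} .
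$$
Here $Q$ is as in Lemma 3.1, and $\xi$ is an independent standard Gaussian. This neuron is followed by an amplifier and a restorer.

The probe *fires* if its output is low. Let $p_\alpha(t)$ be the probability of firing, and let $h(z)$ be the conditional probability of firing given $z$.

If $z\ge-\tau$ and $|z|\ge G^{-1/4}$, then $|\sigma(z)|\ge G^{-1/2}$. The amplified signal is then reliably high, so $h(z)\lesssim n^{20}2^{-n}$. If $z\le-26\tau$, then $|\sigma(z)|\le G^{-3}$ by Lemma B.1(v). The amplified signal is then reliably low, so $h(z)\ge1/2$.

**Step 2: sensitivity of a probe.** Put $\psi(R)=\mathbb E\big[h(R\xi)\mathbf 1\{R\xi<-\tau\}\big]$. Since $R(t)\ge1$, Step 1 shows that
$$
p_\alpha(t)=\mathbb E\,\psi(R(t))+\mathcal O(n^{20}2^{-n}). \tag{3}
$$
Differentiating the Gaussian density with respect to its scale, we get
$$
R\,\psi'(R)=\mathbb E\big[h(R\xi)\,\mathbf 1\{R\xi<-\tau\}\,(\xi^2-1)\big].
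$$
For $R\le\tau$ the indicator forces $\xi<-1$, so the integrand is nonnegative. For $R\in[\tau/30,\tau]$ it follows that
$$
R\,\psi'(R)\ge c_1:=\tfrac12\,\mathbb E\big[(\xi^2-1)\mathbf 1\{\xi\le-780\}\big]>0 .
$$

Consider the event of Lemma 3.1. On it, $R$ is nondecreasing, and $R(t)^2\le1+2k\alpha^2\le\tau^2$ for $t\le\alpha$. For $t\in[\alpha/4,\alpha]$, the bound $k\ge\tau^2/(5\alpha^2)$ gives
$$
R(t)^2\ge\frac{k\alpha^2}{144}\ge\Big(\frac{\tau}{30}\Big)^2,\qquad 
\frac{R'(t)}{R(t)}=\frac{Q'(t)}{2R(t)^2}\ge\frac1{800\alpha}.
$$
Hence $\psi(R(t))$ is nondecreasing on $[0,\alpha]$, and its derivative is at least $c_1/(800\alpha)$ on $[\alpha/4,\alpha]$.

Now let $t'\in(\alpha/2,\alpha]$ and $0\le t\le t'-\theta$. Then $[t'-\theta/2,t']\subseteq[\alpha/4,\alpha]$. We integrate the derivative, take expectations and use (3). The error terms are negligible because $\theta/\alpha\ge2^{-n/4}/4$. Thus, for an absolute constant $c_2>0$,
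$$
p_\alpha(t')-p_\alpha(t)\ge3c_2\theta/\alpha . \tag{4}
$$

**Step 3: decoding.** At scale $\alpha$, use $m_\alpha=\lceil n\alpha^2/(c_2\theta)^2\rceil$ independent probes, and let $\hat p_\alpha$ be the fraction that fire. By Corollary 3.4 and Hoeffding's inequality, reliably all their outputs are valid and
$$
|\hat p_\alpha-p_\alpha(t)|\le c_2\theta/\alpha\quad\text{for every }\alpha .
$$
Divide $[0,1]$ into the intervals $I_0=[0,\theta]$ and $I_i=(i\theta,(i+1)\theta]$ for $1\le i<1/\theta$. A circuit counts the firing probes and *accepts* $i$ if, for every $\alpha$,
$$
\inf_{I_i}p_\alpha-c_2\theta/\alpha\ \le\ \hat p_\alpha\ \le\ \sup_{I_i}p_\alpha+c_2\theta/\alpha .
$$
These tests compare the counts with fixed integers. The circuit returns $i\theta$ for the first accepted $i$.

The interval containing $t$ is accepted. If $t\ge(i+2)\theta$, then (4) rejects $i$ at the scale with $t\in(\alpha/2,\alpha]$. If $t\le(i-1)\theta$, then $i\ge1$, the interval $I_i$ lies in a single $(\alpha/2,\alpha]$, and (4) rejects $i$ at that scale. So the error is at most $2\theta\le\eta$.

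A probe has size $\alpha^{-2}n^{\mathcal O(1)}$, and there are at most $n$ scales. All probes together therefore have size $\theta^{-2}n^{\mathcal O(1)}$. The circuit has $(\sum_\alpha m_\alpha+\theta^{-1})\,n^{\mathcal O(1)}$ gates, which is within the same bound. $\square$

The opposite conversion is harder, because the norm of a high bundle is known only very roughly. We build switchable contributions to the pool whose values are predictable up to a constant factor. The network measures each contribution that it switches on, and corrects the remaining error with later ones.

**Lemma 3.7** (synthesis of a real number). *Let $\varepsilon\in[2^{-n/8},1]$. There are a gadget containing a pool $O$, and an event $\mathcal E$ determined by the weights of this gadget, such that*

*(i) $\mathbb P(\mathcal E)\to1$ as $n\to\infty$, uniformly in $\varepsilon$;*

*(ii) if the input bundles encode a number $y\in[0,1]\cap2^{-n}\mathbb Z$, then reliably either $\mathcal E$ fails or $|f-y|\le\varepsilon$.*

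*The gadget has size $\varepsilon^{-2}n^{\mathcal O(1)}$.*

*Proof.* **Step 1: the construction.** Set
$$
\ell=\lceil20\ln n\rceil,\qquad K=\lceil1.8^\ell\rceil,\qquad H=\lceil e^{21\ell}\rceil,\qquad D=10^4 .
$$
Let $I$ be the least integer with $2^I\ge n^4H^2/\varepsilon^2$, and put $T=D(I+1)$. Then $K$ and $H$ are polynomial in $n$, and $T\lesssim n$. Since $0.9^\ell\le n^{-2}$,
$$
TK2^{-\ell}\to0,\qquad T(\pi/2)^\ell/K\to0 . \tag{5}
$$

A chain of $6\ell$ neurons starts at $x_0$, and we denote its final value by $u$. There are $T+1$ *banks*, numbered $t=0,\dots,T$. Each bank consists of $K$ chains of $\ell$ neurons whose heads are fed by $u$. For $t\ge1$, the heads are also fed by a *control bundle* belonging to the bank. The bank is *open* if its control is low and *closed* if its control is high. Bank $0$ is a reference and is always open. Let $b_{t,1},\dots,b_{t,K}$ be the values at the ends of the chains.

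Split banks $1,\dots,T$ into consecutive groups $i=0,\dots,I$ of $D$ banks, and put $N_t=2^{I-i}$ for $t$ in group $i$. For $t\ge1$, each chain end of bank $t$ feeds $N_t$ *emitters*. An emitter is a layer of $H^2$ neurons followed by one output neuron. These output neurons form the pool, so
$$
P:=|O|=K\sum_{t=1}^TN_t\in[K2^I,\ 2DK2^I].
$$

Let $\mu(b)$ be the expected output of an emitter with input $b$. The function $\mu$ is even, the output has second moment at most $H^2b^2$, and
$$
\frac{H|b|}{4\pi}-1\le\mu(b)\le H|b|,\qquad|\mu(b)-\mu(b')|\le4H|b-b'| . \tag{6}
$$
Indeed, the last pre-activation is $z=\sqrt Q\,\xi$ with $Q=\sum_{j\le H^2}\sigma(|b|\xi_j)^2$. We have $\mathbb Ez^2=\mathbb EQ\le H^2b^2$. The Cauchy–Schwarz inequality gives $\sqrt Q\ge\frac{|b|}{2H}\sum_j(\xi_j)_+$, so $\mathbb Ez_+\ge H|b|/(4\pi)$. The bounds on $\mu$ follow from $z_+-1\le\sigma(z)\le z_+$. For the Lipschitz bound, evaluate the emitter at $b$ and $b'$ with the same weights and use $|\sigma'|\le2$ in both layers.

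**Step 2: the event $\mathcal E$.** A superscript $\circ$ denotes the value obtained when all control bundles are replaced by zeros. Such *nominal* values depend only on the weights. Put $\beta=(2\pi)^{-1/2}$ and $M_t=\sum_{j}\mu(b^\circ_{t,j})$. Let $\mathcal E$ be the intersection of the following events.

(a) All weights entering neurons of the banks and emitters have magnitude in $[2^{-n},n]$. Each chain of each bank has a negative weight on one of its $\ell-1$ internal edges.

(b) We have $e^{-19\ell}\le|u|\le4^{-\ell}$.

(c) All $|b^\circ_{t,j}|\le2^{-\ell}$, and $\frac12K|u|\beta^\ell\le\sum_j|b^\circ_{t,j}|\le2K|u|\beta^\ell$ for every $t$.

(d) If $Y_t^\circ$ is the sum of the nominal emitter outputs of bank $t$, then $\sum_{t=1}^T|Y_t^\circ-N_tM_t|\le\varepsilon P/4$.

Event (a) fails with probability at most $\varepsilon^{-2}n^{\mathcal O(1)}2^{-n}+(T+1)K2^{1-\ell}$, which tends to zero by (5).

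For (b), Lemma B.1(ii) gives $\mathbb Eu^2\le2^{-6\ell}$, so the upper bound fails with probability at most $4^{-\ell}$. If $w_j$ and $z_j$ are the weights and pre-activations along the chain ending in $u$, then
$$
|u|=\prod_{j\le6\ell}|w_j|\Phi(z_j)\ge e^{-12\ell-\sum_jz_j^2}\prod_{j\le6\ell}|w_j| .
$$
By (2), $\sum_jz_j^2\le\ell$ with probability at least $1-2/\ell$. Since $\mathbb E\ln|w_j|=-0.635\ldots>-1$, the last product exceeds $e^{-6\ell}$ with probability tending to one. This proves the lower bound.

For (c), note that $|z^\circ_j|\le|u|\prod_{i\le j}|w_i|$ along a chain of a bank. As $\mathbb E|w_i|<0.8$, the sum of the products $\prod_{i\le j}|w_i|$ over all positions and all chains has mean at most $4(T+1)K$. By (5), this sum is at most $2^\ell$ with probability tending to one. Together with (b), this gives $\sum_j|z_j^\circ|\le2^{-\ell}$ in every chain. Using $|2\Phi(z)-1|\le|z|$, we obtain, uniformly over the chains,
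$$
|b^\circ|=(1+o(1))\,|u|\,2^{-\ell}\prod_{j\le\ell}|w_j| .
$$
The product has mean $(2/\pi)^{\ell/2}=(2\beta)^\ell$ and second moment $1$. By Chebyshev's inequality, its average over a bank differs from the mean by more than a quarter of the mean with probability at most $16(\pi/2)^\ell/K$. A union bound and (5) give (c).

For (d), condition on nominal chain ends satisfying (c). The emitters are then independent, so
$$
\mathbb E\sum_t|Y_t^\circ-N_tM_t|\le TH\sqrt{K2^I}\le THP\,2^{-I/2}\le T\varepsilon P/n^2 .
$$
Markov's inequality gives (d) with probability tending to one. Claim (i) follows.

In the rest of the proof we work on $\mathcal E$. Put $\lambda=HK|u|\beta^\ell$. From (b), (c), (6) and $\beta>1/e$, we get
$$
Ke^\ell\le\lambda\le HK,\qquad \lambda/30\le M_t\le2\lambda\quad\text{for }0\le t\le T . \tag{7}
$$

**Step 3: open and closed banks.** In an open bank, the pre-activation of a head differs from its nominal value by at most $n^2e^{-n^3}$. By (a), a chain and an emitter increase this difference by a factor of at most $H^2(2n)^{\ell+2}$. Hence all chain ends and emitter outputs of an open bank are within $e^{-n^2}$ of their nominal values.

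In a closed bank, a typical head has pre-activation of magnitude at least $2^{-n}e^{n^3}$. Either this pre-activation is negative, or the signal stays positive until the first negative internal weight, which exists by (a). In both cases some pre-activation is at most $-e^{n^3}2^{-(n+1)\ell}\le-n^6$. By Lemma B.1(iii), all chain ends and emitter outputs of a closed bank then have magnitude at most $e^{-n^2}$.

**Step 4: the controller.** Attach a meter of accuracy $\eta=\varepsilon/(nH)\ge2^{-n/4}$ to every chain end of every bank. A lookup table with $\mathcal O(1/\eta)$ entries evaluates $\mu$ at each reading, rounded to a multiple of $2^{-n}$. Let $\hat M_t$ be the sum of these values over bank $t$. Reliably, all heads are typical and all meters and gates work, and we assume this below. For an open bank, (6), (7) and Step 3 give
$$
|\hat M_t-M_t|\le K\big(4H(\eta+e^{-n^2})+2^{-n}\big)\le\frac{5K\varepsilon}{n},\qquad \frac{\lambda}{32}\le\hat M_t\le3\lambda . \tag{8}
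$$

A circuit starts with the residual $\Delta=Py$ and processes $t=1,\dots,T$ in order. If $\Delta\ge96N_t\hat M_0$, it opens bank $t$ and then subtracts $N_t\hat M_t$ from $\Delta$. Otherwise it closes the bank. The control of a bank depends only on earlier banks, so the graph is acyclic. All arithmetic is exact on $\mathcal O(n)$-bit numbers.

By (8), $96\hat M_0\ge3\lambda\ge\hat M_t$ for every open bank, so $\Delta$ remains nonnegative. We claim that $\Delta\le288\lambda2^{I-i}$ after group $i$. Before that group, $\Delta\le576\lambda2^{I-i}$. For $i\ge1$ this is the induction hypothesis, and for $i=0$ it follows from $P\le2DK2^I$ and (7). If some bank of the group is closed, then at that moment $\Delta<96\cdot2^{I-i}\cdot3\lambda$, as required. If all banks of the group are opened, then $\Delta$ decreases by at least $D\lambda2^{I-i}/32\ge288\lambda2^{I-i}$. This proves the claim. In particular, the final residual is at most $288\lambda\le288HK\le\varepsilon P/4$.

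**Step 5: error and size.** We add the errors from Step 3, event (d), bound (8) and the final residual:
$$
|Pf-Py|\le Pe^{-n^2}+\frac{\varepsilon P}{4}+\frac{5\varepsilon P}{n}+\frac{\varepsilon P}{4}\le\varepsilon P .
$$
This proves (ii). The emitters have $2H^2P=\varepsilon^{-2}n^{\mathcal O(1)}$ edges. There are $(T+1)K=n^{\mathcal O(1)}$ meters and tables, each of size at most $\varepsilon^{-2}n^{\mathcal O(1)}$. The chains and the remaining arithmetic have size $n^{\mathcal O(1)}$. $\square$

### 3.3 Approximation of smooth functions

We now combine the two converters with a circuit. Recall that $\kappa=\max\{d/s,2/s,2\}$.

**Theorem 3.8** (approximation by untrained networks). *Let $d\ge1$, $s>0$ and $\delta\in(0,1/2)$. For every $g\in\mathcal H^s$ and all $\varepsilon,\gamma\in(0,1/2)$, there are an architecture and an event $\mathcal E$ such that*

*(i)* $\mathbb P(\mathcal E)\ge1-\delta$;

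*(ii) $\mathbb P\big(\mathcal E\cap\{|f(x)-g(x)|>\varepsilon\}\big)\le\gamma$ for every $x\in[0,1]^d$.*

*The size of the architecture is at most $C\varepsilon^{-\kappa}\log^c\big(1/(\varepsilon\gamma)\big)$, where $c$ is absolute and $C$ depends only on $d$, $s$ and $\delta$.*

*Proof.* Let $n=\lceil C_1\log(1/(\varepsilon\gamma))\rceil$, where $C_1=C_1(d,s,\delta)$ is large enough for all the lemmas below to apply. Attach a meter of accuracy $\eta=(\varepsilon/(3d))^{1/(s\wedge1)}$ to each input. The readings $\hat x$ reliably satisfy
$$
|g(\hat x)-g(x)|\le d\,\eta^{s\wedge1}=\varepsilon/3 .
$$
Next apply the circuit of Lemma B.2, implemented with NOR gates, to obtain $y$ with $|y-g(\hat x)|\le\varepsilon/3$. Finally, apply Lemma 3.7 with accuracy $\varepsilon/3$, and take $\mathcal E$ from that lemma.

The total size is
$$
E\lesssim\big(\varepsilon^{-2/(s\wedge1)}+\varepsilon^{-d/s}+\varepsilon^{-2}\big)n^{\mathcal O(1)}\lesssim\varepsilon^{-\kappa}n^{\mathcal O(1)} .
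$$
The probability in (ii) is $\mathcal O(E2^{-n})$. For large $C_1$ it is at most $\gamma$, and (i) holds as well. $\square$

The event $\mathcal E$ does not depend on $x$, and the size is polylogarithmic in $1/\gamma$. We therefore obtain guarantees for a single draw of the weights.

**Corollary 3.9** (simultaneous approximation). *Consider the architecture of Theorem 3.8.*

*(i) If $X\subset[0,1]^d$ is finite and $\gamma\le\delta/|X|$, then $\max_{x\in X}|f(x)-g(x)|\le\varepsilon$ with probability at least $1-2\delta$.*

*(ii) Let $\nu$ be a probability measure on $[0,1]^d$, let $1\le p<\infty$, and let $\gamma\le\delta\varepsilon^p$. Then $\bar f=f_+\wedge1$ satisfies $\|\bar f-g\|_{L^p(\nu)}\le2\varepsilon$ with probability at least $1-2\delta$.*

*Proof.* Claim (i) is a union bound. For (ii), let $B=\{x:|f(x)-g(x)|>\varepsilon\}$. Fubini's theorem gives $\mathbb E[\mathbf 1_{\mathcal E}\,\nu(B)]\le\gamma$. Hence $\nu(B)\le\varepsilon^p$ with probability at least $1-2\delta$, and then $\|\bar f-g\|_{L^p(\nu)}^p\le2\varepsilon^p$. $\square$

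For example, $X$ may be the set of all inputs with $b$ binary digits per coordinate, at the cost of a factor polynomial in $b$. The next theorem shows that the exponent $\kappa$ is optimal.

**Theorem 3.10** (lower bound). *Let the activation be any measurable function, and let $\varepsilon>0$ be small enough in terms of $d$ and $s$. Suppose that for every $g\in\mathcal H^s$ some architecture of size at most $E$ satisfies*
$$
\mathbb P\big(|f(x)-g(x)|\le\varepsilon\big)\ge2/3\quad\text{for all }x\in[0,1]^d . \tag{9}
$$
*Then*
$$
E\gtrsim\frac{\varepsilon^{-d/s}}{\log(1/\varepsilon)}+\varepsilon^{-2/(s\wedge1)} .
$$

The proof is given in Appendix A.1. The first term is the cost of describing the target. It also applies to networks with chosen weights of logarithmic bit length (Petersen and Voigtlaender, 2018; Gühring and Raslan, 2021), although weights of unrestricted precision can reduce it (Yarotsky and Zhevnerchuk, 2020). The second term is the cost of reading the input through unknown weights. It shows that, for $d\ge2$, smoothness beyond $d/2$ does not improve the exponent.

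Finally, we show that the choice of activation matters.

**Proposition 3.11** (ReLU and tanh are not universal). *Suppose that an architecture of any size satisfies (9).*

*(i) If the activation is nonnegative, nondecreasing and vanishes at $0$, then $g(x)\le g(x')+2\varepsilon$ whenever $x\le x'$ coordinatewise.*

*(ii) If the activation is odd, then $g\le\varepsilon$ everywhere.*

*In particular, for ReLU and for tanh, (9) is impossible when $g(x)=1-x_1$ and $\varepsilon<1/2$.*

The proof is given in Appendix A.2. With chosen weights, ReLU, tanh and GELU networks are all universal approximators. With independent Gaussian weights, the small nonmonotone part of GELU separates it from the other two.

## A Deferred proofs

### A.1 Proof of Theorem 3.10

**Step 1: describing the target.** We use the packing construction of Kolmogorov and Tikhomirov (1959). Divide $[0,1]^d$ into cubes of side $h\asymp\varepsilon^{1/s}$. In the interior of each cube, place a rescaled copy of a fixed smooth nonnegative bump, with height $3\varepsilon$. If the constant in $h$ is large enough, every sum of a subset of these bumps belongs to $\mathcal H^s$. This gives $2^{h^{-d}}$ functions, any two of which differ by $3\varepsilon$ at some point.

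One architecture cannot satisfy (9) for two of these functions, because two events of probability at least $2/3$ intersect. An architecture with at most $E$ edges has at most $E$ neurons. Up to renaming the neurons, there are $\exp(\mathcal O(E\log(2E)))$ such architectures, including the choice of the pool. Therefore $E\log(2E)\gtrsim\varepsilon^{-d/s}$, which gives the first term.

**Step 2: reading the input.** Take $g(x)=|x_1-1/2|^s$ if $s\le1$, and $g(x)=x_1$ if $s>1$. Put $h=(3\varepsilon)^{1/(s\wedge1)}\le1/2$. Let $x$ and $x'$ differ only in their first coordinates, which are $1/2$ and $1/2+h$. Then $g(x')-g(x)=3\varepsilon$. By (9), the laws of $f(x)$ and $f(x')$ are at total variation distance at least $1/3$.

Changing $x$ to $x'$ has the same effect as multiplying the weights leaving $x_1$ by $1+2h$. For each of these weights,
$$
\mathrm{KL}\big(\mathcal N(0,(1+2h)^2)\,\|\,\mathcal N(0,1)\big)=2h+2h^2-\ln(1+2h)\le4h^2 .
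$$
There are at most $E$ such weights. The data processing inequality and Pinsker's inequality give $1/3\le\sqrt{2Eh^2}$. Thus $E\ge1/(18h^2)$, which gives the second term. $\square$

### A.2 Proof of Proposition 3.11

By Lemma 2.3, the law of the activations at a fixed input is generated by the recursion $a_v=\sigma(r_v\xi_v)$ with independent standard Gaussians $\xi_v$.

For (i), run this recursion at $x$ and at $x'$ with the same variables $\xi_v$. The activation vanishes on the negative half-line, so $r\mapsto\sigma(r\xi)$ is nonnegative and nondecreasing on $[0,\infty)$ for every $\xi$. Induction in a topological order gives $0\le a_v(x)\le a_v(x')$ for all $v$. Hence $f(x)\le f(x')$ in this coupling. By (9), both values are within $\varepsilon$ of their targets with probability at least $1/3$. It follows that $g(x)\le g(x')+2\varepsilon$.

For (ii), replace every $\xi_v$ by $-\xi_v$. By induction, this preserves every $r_v$ and changes the sign of the value of every neuron. So $f(x)$ has a symmetric law, and $\mathbb P(f(x)>0)\le1/2$. This contradicts (9) if $g(x)>\varepsilon$. $\square$

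## B Auxiliary results

**Lemma B.1** (properties of GELU and SiLU). *Both activations satisfy the following bounds.*

*(i) For all $z$, we have $|\sigma(z)|\le|z|$, $\ z_+-1\le\sigma(z)\le z_+$, $\ |\sigma'(z)|\le2$ and $|2\Phi(z)-1|\le|z|$. For $z\ge0$, we have $\sigma(z)\ge z/2$.*

*(ii) For all $z$, we have $\sigma(z)^2+\sigma(-z)^2\le z^2$.*

*(iii) For $z\le0$, we have $|\sigma(z)|\le e^{z/2}$. For all $z$, we have $\Phi(z)\ge e^{-2-z^2}$.*

*(iv) The quantity $z\,(\sigma^2)'(z)$ is at least $z^2/2$ for $z\ge0$, and at least $-3z^2/8$ for $z\le0$.*

*(v) If $\tau\ge9$ and $z\le-26\tau$, then $|\sigma(z)|\le\Phi(-\tau)^{12}$.*

*Proof.* Let $t\ge0$. In the Gaussian case,
$$
t\Phi(-t)\le\Phi'(t)=\frac{e^{-t^2/2}}{\sqrt{2\pi}}\le e^{-t/2},\qquad \Phi(-t)\ge\Phi'(t+1)\ge e^{-2-t^2}.
$$
In the logistic case, $e^{-t}/2\le\Phi(-t)\le e^{-t}$ and $\Phi'(t)\le e^{-t}$. These estimates give (iii).

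We have $z_+-\sigma(z)=|\sigma(-|z|)|\in[0,1]$. The remaining claims in (i) follow from $\sigma'=\Phi+z\Phi'$, $|z|\Phi'(z)\le1$, $\Phi'\le1/2$ and $\Phi(0)=1/2$. Claim (ii) follows from $\Phi(z)+\Phi(-z)=1$.

For (iv), write
$$
z\,(\sigma^2)'(z)=2z^2\,\Phi(z)\big(\Phi(z)+z\Phi'(z)\big).
$$
For $z\ge0$ this is at least $z^2/2$. For $z=-t$ it is at least $-z^2\cdot2t\Phi(-t)\Phi'(t)$. The factor $2t\Phi(-t)\Phi'(t)$ is at most $1/\pi$ in the Gaussian case and at most $2te^{-2t}\le1/e$ in the logistic case. Both numbers are below $3/8$.

For (v), in the Gaussian case $|\sigma(z)|\le e^{-338\tau^2}\le e^{-24-12\tau^2}\le\Phi(-\tau)^{12}$. In the logistic case $|\sigma(z)|\le e^{-13\tau}\le2^{-12}e^{-12\tau}\le\Phi(-\tau)^{12}$. $\square$

**Lemma B.2** (a circuit for a smooth function). *Let $g\in\mathcal H^s$, $\varepsilon\in(0,1/2)$ and $n\ge C\log(1/\varepsilon)$, where $C=C(d,s)$ is large enough. There is a Boolean circuit of size $\mathcal O(\varepsilon^{-d/s}n^2)$ that maps each $\hat x\in[0,1]^d\cap2^{-n}\mathbb Z^d$ to a number $y\in[0,1]\cap2^{-n}\mathbb Z$ with $|y-g(\hat x)|\le\varepsilon$.*

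*Proof.* Divide the domain into dyadic cubes of side $h\asymp\varepsilon^{1/s}$. With a small enough constant in $h$, the Taylor polynomial of degree $m=\lceil s\rceil-1$ at a corner of a cube is within $\varepsilon/2$ of $g$ on that cube. Round its coefficients to multiples of $2^{-n}$, which changes its values by $\mathcal O(2^{-n})$.

The leading bits of $\hat x$ identify a cube containing it. A lookup table with $h^{-d}$ entries of $\mathcal O(n)$ bits returns the coefficients, using $\mathcal O(h^{-d}n)$ gates. Evaluating the polynomial takes $\mathcal O(1)$ additions and multiplications of $\mathcal O(n)$-bit numbers, hence $\mathcal O(n^2)$ gates. Round the result to a multiple of $2^{-n}$ and truncate it to $[0,1]$. The total error is at most $\varepsilon/2+\mathcal O(2^{-n})\le\varepsilon$. $\square$
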